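# THE COST OF LINEAR RECONSTRUCTION IN ONE-BIT DIGITAL-TO-ANALOG CONVERSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the number of bits lost by insisting on linear reconstruction, when the one-bit quantizer and the dual frame may be chosen freely. An unrestricted decoder recovers the unit ball of $\ell_p^d$ with $\ell_p$ error $\varepsilon\le 1/2$ from $d\log_2(1/\varepsilon)+O(d)$ bits. We show that a linear decoder does the same if $p\ge2$. For each fixed $1\le p<2$ and all large $d$, the optimal number of bits for a linear decoder is instead $d\log_2(1/\varepsilon)+\Theta(d\log\log d)$, uniformly in $\varepsilon$. Consequently, the best linear reconstruction of the unit ball of $W^s_p(\mathbb T^m)$, $s\in\mathbb N$, from $N$ bits has $L^p$ error of order $N^{-s/m}$ for $p\geq 2$ and of order $(N/\log\log N)^{-s/m}$ for $1\le p<2$. We also treat bounded sparse vectors and the worst case over all norms. The main lower bound uses the reverse Minkowski theorem, and the matching construction uses expander graphs. The quantizers are not required to be causal or efficient.

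*Key words and phrases.* Quantization, finite frames, alternative dual frames, metric entropy, reverse Minkowski theorem.

## 1. Introduction

A frame $\{e_n\}_{n=1}^N$ for $\mathbb R^d$ and a dual frame $\{f_n\}_{n=1}^N$ represent each signal as $x=\sum_n\langle x,e_n\rangle f_n$. A one-bit quantizer turns the frame coefficients into signs $q_n\in\{-1,1\}$. The simplest digital-to-analog converter then outputs the *linear reconstruction*

$$\widetilde x=\sum_{n=1}^N q_nf_n. \tag{1.1}$$

Lammers, Powell and Yılmaz [12] showed that the accuracy of (1.1) depends strongly on the dual frame. For the roots-of-unity frames, the canonical dual prevents a Sigma-Delta scheme of order $r\ge3$ from robustly attaining error $O(N^{-r})$, whereas a suitable alternative dual attains it. Designing the dual frame together with the quantizer has since produced Sobolev duals [3], root-exponential accuracy [11], and the beta duals of Chou and Güntürk [5, 6]. For the Euclidean ball, beta duals come close to the entropy bound, which limits all decoders.

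As [12] points out, nonlinear decoders can extract more from a given bit stream than (1.1) does. This leaves the question of whether linearity itself has a cost. If the quantizer and the dual frame are both chosen as well as possible, is (1.1) as good as an arbitrary decoder?

The goal of this paper is to answer this question for the $\ell_p$ balls. We show that the number of bits needed to reconstruct the unit ball of $\ell_p^d$ linearly, with $\ell_p$ error at most $\varepsilon\le1/2$, is

$$d\log_2\frac1\varepsilon+\begin{cases}O(d),&2\le p\le\infty,\\ \Theta(d\log\log d),&1\le p<2.\end{cases}\tag{1.2}$$

In the second case $p$ is fixed and $d$ is sufficiently large. The constants do not depend on $\varepsilon$. For an arbitrary decoder the second term is $O(d)$ for all $p$. Thus, for $p<2$, bounded redundancy $N/d$ cannot give even error $1/2$ in high dimension. Moreover, however high the bit rate, the optimal linear error exceeds the optimal nonlinear error by a power of $\log d$.

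The lower bound in (1.2) holds for every quantizer and all vectors $f_n$, whatever their norms. The upper bound is attained by a dual of any prescribed frame of sufficient size. It is an existence result, and its quantizer uses all frame coefficients at once.

**Overview.** Section 2 fixes notation and proves two covering estimates. Section 3 defines the quantization problem, states the main theorem, and relates it to earlier work. In Section 4 we prove the lower bound, by showing that a lattice attached to the vectors $f_n$ must pay for each of about $\log\log d$ ranges of amplitudes. Section 5 contains the matching constructions. Section 6 treats sparse signals, Sobolev classes, general norms, and arithmetic progressions. The Appendix states three results that we use from the literature.

## 2. Finite frames and signal classes in $\mathbb R^d$

We identify a frame $\{e_n\}_{n=1}^N$ with the $d\times N$ matrix $E$ of rank $d$ having these columns. A $d\times N$ matrix $F$ is a *dual frame* to $E$ if $FE^*=I_d$. For any $d\times N$ matrix $F$, let

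$$\Sigma(F)=\{Fq:q\in\{-1,1\}^N\}$$

be the set of possible outputs in (1.1).

The Euclidean norm is $\|\cdot\|$, and $\log$ is the natural logarithm. The letters $c,C$ denote positive absolute constants that may change from line to line. We normalize the $\ell_p$ norms and their unit balls by

$$|x|_p=\Big(\frac1d\sum_{i=1}^d|x_i|^p\Big)^{1/p},\qquad |x|_\infty=\max_i|x_i|,\qquad K_p=\{x:|x|_p\le1\}.$$

Thus $K_2$ is the Euclidean ball of radius $\sqrt d$, and

$$K_\infty\subset K_r\subset K_p\subset K_1\subset\sqrt d\,K_2\qquad(1\le p\le r\le\infty).$$

We use the standard fact that a Euclidean ball of radius $R$ in $\mathbb R^k$ has volume at most $(5R/\sqrt k)^k$. Let $\mathcal M(X,T)$ be the least number of translates of $T$ that cover $X$.

**Lemma 2.1.** *We have $\mathcal M(K_1,K_\infty)\le8^d$, and $\mathcal M(K_1,sK_\infty)\le(2d+1)^{d/s}$ for all $s>0$.*

*Proof.* Given $x\in K_1$, round the coordinates of $x/s$ toward zero. This gives $z\in\mathbb Z^d$ with $\sum|z_i|\le d/s$ and $x\in sz+sK_\infty$. Such a $z$ is a sum of $\lfloor d/s\rfloor$ vectors, each zero or a signed coordinate vector. For $s=1$, the number of such $z$ is also at most $2^d\binom{2d}{d}\le8^d$. □

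For $p<2$, the ball $K_p$ contains many sparse vectors far outside $K_2$. The next lemma shows that this persists under projections.

**Lemma 2.2.** *Let $1\le p<2$ and $\gamma=1/p-1/2$. Let $P$ be an orthogonal projection of rank at least $d/2$, and let $1\le k\le d/4$ be an integer. If $0<R\le\frac1{10}(d/k)^\gamma$, then $\mathcal M(PK_p,RK_2)\ge2^k$.*

*Proof.* The $k\times k$ principal minors of $P$ sum to $\binom{\operatorname{rank}P}{k}\ge4^{-k}\binom dk$. Choose a set $S$ of $k$ coordinates whose minor is at least $4^{-k}$. This minor is the Gram determinant of the corresponding columns of $P$.

With $h=(d/k)^{1/p}$, the cube $[-h,h]^S$ lies in $K_p$, and its image under $P$ has $k$-dimensional volume at least $h^k$. A translate of $RK_2$ meets this image in volume at most $(5R\sqrt{d/k})^k\le(h/2)^k$. □

## 3. The quantization problem

As in [12, Definition 3.1], a one-bit quantizer is any map from sequences of frame coefficients to $\{-1,1\}^N$. The coefficients determine $x$. So, once $F$ is fixed, the best quantizer selects a point of $\Sigma(F)$ nearest to $x$.

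**Definition 3.1.** For a bounded set $X\subset\mathbb R^d$ and a symmetric convex body $T$, let $\mathcal L(X,T)$ be the least $N$ such that $X\subset\Sigma(F)+T$ for some $d\times N$ matrix $F$. The *excess rate* of linear reconstruction is

$$\Delta_{p,r}(d,\varepsilon)=\frac1d\,\mathcal L(K_p,\varepsilon K_r)-\log_2\frac1\varepsilon.$$

Clearly $\mathcal L\ge\log_2\mathcal M$, and $\mathcal L$ is unchanged when an invertible linear map is applied to both arguments. Concatenation of matrices and binary expansion give, respectively,

$$\mathcal L(X,T)\le\mathcal L(X,T')+\mathcal L(T',T),\qquad \mathcal L(K_\infty,\varepsilon K_\infty)\le d\lceil\log_2(1/\varepsilon)\rceil\quad(0<\varepsilon<1).\tag{3.1}$$

For $p\le r$ and $\varepsilon\le1/2$, a volume comparison and Lemma 2.1 give

$$0\le\frac1d\log_2\mathcal M(K_p,\varepsilon K_r)-\log_2\frac1\varepsilon\le4.\tag{3.2}$$

The excess rate of an unrestricted decoder is therefore at most four bits per dimension. Our main result is the following.

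**Theorem 3.2.** *Let $1\le p\le r\le\infty$ and $0<\varepsilon\le1/2$.*

(a) *If $p\ge2$, then $0\le\Delta_{p,r}(d,\varepsilon)\le C$.*

(b) *If $p<2$ and $d\ge d_0(p)$, then*

$$c\,(2-p)\log\log d\le\Delta_{p,r}(d,\varepsilon)\le C\log\log d.$$

Part (b) includes the root-mean-square error, $r=2$. The theorem follows from (3.2) and Theorems 4.3, 5.1 and 5.3. A symbol of a $2^b$-level midrise alphabet is a fixed linear combination of $b$ signs. Hence the lower bounds also apply to the total number of bits for those alphabets.

Definition 3.1 does not require $F$ to be dual to a given frame. This requirement costs at most two bits per dimension. The proof uses cancelling pairs of vectors, a device also found in [4, Section 3].

**Lemma 3.3.** *Every frame $E$ for $\mathbb R^d$ with $N\ge\mathcal L(X,T)+2d$ vectors has a dual frame $F$ with $X\subset\Sigma(F)+T$.*

*Proof.* Relabel so that $e_1,\dots,e_d$ is a basis. The average of $\det[e_i+s_ie_{d+i}]_{i=1}^d$ over all signs $s_i$ is $\det[e_i]_{i=1}^d\ne0$. Fix signs for which the vectors $e_i+s_ie_{d+i}$ form a basis.

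Let the last $N-2d$ columns of $F$ be a matrix attaining $\mathcal L(X,T)$, padded with zeros, and put $f_{d+i}=s_if_i$ for $i\le d$. The duality condition becomes

$$\sum_{i=1}^df_i(e_i+s_ie_{d+i})^*=I_d-\sum_{n>2d}f_ne_n^*,$$

which can be solved for $f_1,\dots,f_d$. The choice $q_i=1$, $q_{d+i}=-s_i$ cancels the first $2d$ terms of (1.1). □

We can now estimate the best error available with a given frame,

$$\mathcal D_p(E)=\inf_{FE^*=I_d}\ \sup_{x\in K_p}\ \min_{q\in\{-1,1\}^N}|x-Fq|_p.$$

**Corollary 3.4.** *Let $E$ be any frame of $N$ vectors for $\mathbb R^d$. If $p\ge2$ and $N\ge Cd$, then*

$$2^{-N/d}\le\mathcal D_p(E)\le C\,2^{-N/d}.$$

*If $1\le p<2$ and $d\ge d_0(p)$, then*

$$\mathcal D_p(E)\ge\min\big\{\tfrac12,\ (\log d)^{c(2-p)}\,2^{-N/d}\big\},$$

*and $\mathcal D_p(E)\le(\log d)^C2^{-N/d}$ provided $N\ge Cd\log\log d$.*

*Proof.* If $\mathcal D_p(E)<\varepsilon$, then $N\ge\mathcal L(K_p,\varepsilon K_p)$. If $N\ge\mathcal L(K_p,\varepsilon K_p)+2d$, then $\mathcal D_p(E)\le\varepsilon$ by Lemma 3.3. Now apply Theorem 3.2. □

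For comparison, $\mathcal D_2(E)$ is the *analysis distortion* of Chou and Güntürk [5] for the alphabet $\{-1,1\}$. For Gaussian frames of suitable size they obtain error $\sqrt d\,2^{-(1-\eta)N/d}$ with high probability, using a fast algorithm and a rescaled one-bit alphabet. Classical frames are treated in [6]. The case $p=2$ of Corollary 3.4 is sharp up to an absolute constant for every frame, but it supplies no such algorithm.

The lower bound used in [5] is the entropy bound, which cannot distinguish linear from nonlinear decoders. Obstructions of another kind, in terms of cotype, were found by Casazza, Dilworth, Odell, Schlumprecht and Zsák [4, Section 5]. There, every point of the zonotope $F[-1,1]^N$ has to be approximated. Here only the signal class has to be approximated, and most of $\Sigma(F)$ may lie arbitrarily far from it.

## 4. Lower bounds for linear reconstruction

Throughout this section $q$ is uniformly distributed on $\{-1,1\}^N$. If $F$ has small excess rate, then $Fq$ falls near each point of $K_p$ with probability at least $B^{-d}$, for a moderate $B$. We shall show that $B$ must be at least a power of $\log d$.

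### 4.1. Reducing the number of columns

Since $\varepsilon$ is arbitrary, $N$ is not bounded in terms of $d$. The following lemma removes this difficulty. Its weights are a variant of Lewis's [14]. See [20] for an earlier use of the Brascamp–Lieb inequality in small ball estimates. We write $F_J$ for the submatrix of $F$ with columns indexed by $J$.

**Lemma 4.1.** *Suppose that $B\ge1$ and $\mathbb P(Fq\in K_1)\ge B^{-d}$, and put $A=4(14B)^{16}$. There are a set $J$ of at most $Ad$ indices and an orthogonal projection $P$ of rank at least $3d/4$ such that $\|PF_{J^c}\|_{\rm op}^2\le A$.*

*Proof.* We may discard zero columns. By Lemma 2.1, there is a $y$ with $\mathbb P(\|Fq-y\|\le\sqrt d)\ge(8B)^{-d}$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$. Since $e^{-\|v\|^2/2}=\mathbb Ee^{i\langle\xi,v\rangle}$ and $8\sqrt e<14$,

$$(14B)^{-d}\le\mathbb E\,e^{-\|Fq-y\|^2/2}\le\mathbb E\prod_{n=1}^N|\cos\langle\xi,f_n\rangle|.\tag{4.1}$$

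Put $\tau=2/A$. Brouwer's fixed point theorem on $[0,\tau]^N$ gives weights $w_n$ satisfying

$$w_n=\frac{\tau}{1+a_n^2},\qquad\text{where}\quad a_n=\|Q^{-1/2}f_n\|,\quad Q=I_d+\sum_nw_nf_nf_n^*.$$

Set $u_n=Q^{-1/2}f_n/a_n$ and $c_n=w_na_n^2$. Then

$$\sum_nc_nu_nu_n^*=I_d-Q^{-1}\preceq I_d.\tag{4.2}$$

We have $\langle\xi,f_n\rangle=a_n\langle Q^{1/2}\xi,u_n\rangle$. The vector $Q^{1/2}\xi$ has the law of $\eta+\eta'$, where $\eta,\eta'$ are independent centered Gaussian vectors with covariances $I_d$ and $Q-I_d$. Condition on $\eta'$ and put $\theta_n=a_n\langle\eta',u_n\rangle$. By (4.2) and Theorem 7.2,

$$\mathbb E_\eta\prod_n|\cos(a_n\langle\eta,u_n\rangle+\theta_n)|\le\prod_n\Big(\mathbb E|\cos(a_nZ+\theta_n)|^{1/c_n}\Big)^{c_n},$$

where $Z$ is a standard normal variable.

By unimodality, the density of $a_nZ+\theta_n$ modulo $\pi$ is at most $1/\pi+1/(a_n\sqrt{2\pi})$. Also $\cos v\le e^{-v^2/2}$ for $|v|\le\pi/2$. Hence

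$$\mathbb E|\cos(a_nZ+\theta_n)|^{1/c_n}\le\sqrt{c_n}\Big(1+\frac1{a_n}\Big)=\sqrt\tau\,\frac{1+a_n}{\sqrt{1+a_n^2}}\le\sqrt{2\tau}=(14B)^{-8}.$$

Comparison with (4.1) gives $\operatorname{trace}(I_d-Q^{-1})=\sum_nc_n\le d/8$.

It follows that at most $d/4$ eigenvalues of $Q$ exceed $2$. Let $P$ project onto the eigenspaces of the remaining eigenvalues, and let $J=\{n:a_n\ge1\}$. For $n\in J$ we have $c_n\ge\tau/2=1/A$, so $|J|\le Ad$. For $n\notin J$ we have $w_n\ge1/A$, so

$$A^{-1}PF_{J^c}F_{J^c}^*P\preceq P(Q-I_d)P\preceq P.\qquad\square$$

### 4.2. The lattice of a reconstruction matrix

**Proposition 4.2.** *Let $1\le p<2$, $\gamma=1/p-1/2$, and $d\ge d_0(p)$. Suppose that $B>0$ and that a $d\times N$ matrix $F$ satisfies*

$$\forall x\in K_p,\qquad\mathbb P\big(Fq\in x+\tfrac12K_p\big)\ge B^{-d}.\tag{4.3}$$

*Then $\log_2B\ge\frac{\gamma}{128}\log_2\log d-2$.*

*Proof.* Write $K=K_p$ and $\ell=\log d$. All estimates below are for $d$ sufficiently large in terms of $p$. Necessarily $B\ge1$. We may assume $B\le\ell^{1/100}$, since otherwise the conclusion holds.

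**I. Reduction.** Taking $x=0$ in (4.3), apply Lemma 4.1 to obtain $J$, $P$ and $A\le\ell^{1/4}$. Put

$$n=|J|\le d\ell^{1/4},\qquad G=PF_J,\qquad H=PF_{J^c}.$$

With $\xi$ a standard Gaussian vector in $\mathbb R^d$, the inequality $\cosh v\le e^{v^2/2}$ gives

$$\mathbb E\exp\frac{\|Hq_{J^c}\|^2}{4A}=\mathbb E\exp\frac{\langle\xi,Hq_{J^c}\rangle}{\sqrt{2A}}\le\mathbb E\,e^{\|\xi\|^2/4}=2^{d/2}.$$

Therefore $\mathbb P(Hq_{J^c}\notin\ell K_2)\le2^{d/2}e^{-d\ell^2/(4A)}\le\frac12B^{-d}$. For each $x\in K$, it follows that

$$Gq_J\in Px+\tfrac12PK+\ell K_2$$

with probability at least $\frac12B^{-d}$. Let $\mathcal S\subset\{-1,1\}^n$ consist of the sign vectors $q_J$ that satisfy this inclusion for some $x\in K$. Then

$$|\mathcal S|\ge2^{n-1}B^{-d},\qquad G\mathcal S\subset\tfrac32PK+\ell K_2,\qquad PK\subset G\mathcal S+\tfrac12PK+\ell K_2.\tag{4.4}$$

**II. A family of sublattices.** Let $\Lambda=\{(z,Gz):z\in\mathbb Z^n\}\subset\mathbb R^{n+d}$. For a subspace $U\subset\mathbb R^n$ spanned by integer vectors, let $\Lambda_U$ be the sublattice with $z\in U$. The zero lattice has determinant $1$. If $\sigma_i$ are the singular values of $G|_U$, then

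$$\det\Lambda_U=\det(U\cap\mathbb Z^n)\prod_i(1+\sigma_i^2)^{1/2}\ge\prod_i(1+\sigma_i^2)^{1/2}\ge1,\tag{4.5}$$

because the Gram determinant of an integer basis is a positive integer. For $t>0$ define

$$\Phi(t)=\min_U\big(\log\det\Lambda_U+t\operatorname{codim}U\big)\ge0.$$

The minimum exists because only finitely many sublattices have determinant below a given bound. Fix a minimizer $U_t$, and write

$$v(t)=\log\det\Lambda_{U_t},\qquad\kappa(t)=\operatorname{codim}U_t.$$

This minimization underlies the canonical filtration of a lattice, cf. [8].

Let $\Lambda'$ be the projection of $\Lambda$ onto the orthogonal complement of $\Lambda_{U_t}$. Its points correspond bijectively to the cosets of $U_t$ that meet $\mathbb Z^n$. If $\Gamma\subset\Lambda'$ is a sublattice of rank $j$, its preimage in $\Lambda$ has determinant $e^{v(t)}\det\Gamma$. This preimage has finite index in some $\Lambda_U$ with $\operatorname{codim}U=\kappa(t)-j$. The minimality of $U_t$ therefore gives

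$$\det\Gamma\ge e^{tj}.\tag{4.6}$$

Let $M(t)$ be the number of cosets of $U_t$ that meet $\mathcal S$. We claim that

$$\log M(t)\le de^{-t/3}\qquad(12\log\ell\le t\le\ell).\tag{4.7}$$

Put $s=e^{t/2}\ge\ell^6$. By (4.4) and Lemma 2.1, the points $(z,Gz)$ with $z\in\mathcal S$ lie in at most $(2d+1)^{2d/s}$ Euclidean balls of radius

$$\sqrt n+(s+\ell)\sqrt d\le3s\sqrt d.$$

By (4.6), Theorem 7.1 applies to $e^{-t}\Lambda'$. The projection of each ball thus contains at most $\frac32\exp(C\ell^2s^2de^{-2t})$ points of $\Lambda'$. Hence

$$\log M(t)\le2de^{-t/2}\log(2d+1)+1+C\ell^2de^{-t}.$$

After division by $de^{-t/3}$, the three terms are $O(\ell^{-1})$, $O(d^{-2/3})$ and $O(\ell^{-6})$. This proves (4.7).

**III. An upper bound for $\Phi$.** An affine subspace of codimension $\kappa$ in $\mathbb R^n$ contains at most $2^{n-\kappa}$ sign vectors, since some $n-\kappa$ coordinates determine its points (Odlyzko's observation). With $t_0=12\log\ell$, (4.4) gives $2^{n-1}B^{-d}\le M(t_0)2^{n-\kappa(t_0)}$. By (4.7),

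$$\kappa(t_0)\le d\log_2B+d.$$

Comparison with $U=\{0\}$ gives $v(t_0)\le t_0n\le d\sqrt\ell$. Using $U_{t_0}$ as a competitor at $t=\sqrt\ell$, we obtain

$$\frac{\Phi(\sqrt\ell)}{\sqrt\ell}\le\frac{v(t_0)}{\sqrt\ell}+\kappa(t_0)\le d\log_2B+2d.\tag{4.8}$$

**IV. A lower bound for the determinants.** We next show that

$$v(t)\ge\frac{\gamma\, d\,t}{32}\qquad(\sqrt\ell\le t\le\ell).\tag{4.9}$$

By (4.5), it suffices to show that more than $d/4$ singular values of $G|_{U_t}$ exceed $\sigma=e^{\gamma t/8}$. Suppose not. The left singular vectors for the singular values exceeding $\sigma$ lie in the range of $P$. Let $P'$ be the orthogonal projection onto their orthogonal complement in that range. Then

$$\operatorname{rank}P'\ge d/2,\qquad P'P=P',\qquad\|P'Gu\|\le\sigma\|u\|\quad(u\in U_t).$$

If $z,z'\in\mathcal S$ lie in the same coset of $U_t$, then $\|P'G(z-z')\|\le2\sigma\sqrt n\le\sigma\ell\sqrt d$. By (4.4), there is therefore a set $Y$ of at most $M(t)$ points with

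$$P'K\subset Y+2\sigma\ell K_2+\tfrac12P'K.$$

Iterate this inclusion $m=\lceil\ell\rceil$ times. Since $2^{-m}P'K\subset K_2$, we get

$$\mathcal M(P'K,5\sigma\ell K_2)\le M(t)^m.$$

Now take $k=\lfloor de^{-t/4}\rfloor$, so that $1\le k\le d/4$. Since $t\ge\sqrt\ell$, we have $(d/k)^\gamma\ge\sigma^2\ge50\sigma\ell$. Lemma 2.2 and (4.7) give

$$k\log2\le m\,de^{-t/3}.$$

This implies $e^{t/12}\le C\ell$, which is false for $t\ge\sqrt\ell$. Thus (4.9) holds.

**V. Summation over scales.** Using $U_t$ as a competitor at $2t$ gives $\Phi(2t)\le v(t)+2t\kappa(t)=2\Phi(t)-v(t)$. By (4.9),

$$\frac{\Phi(t)}{t}-\frac{\Phi(2t)}{2t}\ge\frac{v(t)}{2t}\ge\frac{\gamma d}{64}\qquad(\sqrt\ell\le t\le\ell).$$

Sum over the values $t=2^j\sqrt\ell$ in this range. There are at least $\frac12\log_2\ell$ of them, and $\Phi\ge0$. Hence $\Phi(\sqrt\ell)/\sqrt\ell\ge\frac{\gamma d}{128}\log_2\ell$. Together with (4.8), this completes the proof. □

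**Theorem 4.3.** *Let $1\le p<2$, $r\ge p$, $0<\varepsilon\le1/2$ and $d\ge d_0(p)$. Then*

$$\Delta_{p,r}(d,\varepsilon)\ge\frac1{384}\Big(\frac1p-\frac12\Big)\log_2\log d-2.$$

*Proof.* Since $K_r\subset K_p$, we may take $r=p$. Write $K=K_p$. First let $\varepsilon\le1/8$, and suppose $K\subset\Sigma(F)+\varepsilon K$, where $F$ has $N$ columns.

For $x\in K$, the set $\frac12x+\frac18K$ lies in $K$. By volume, it meets at least $(8\varepsilon)^{-d}$ of the sets $Fq+\varepsilon K$. Their centers lie in $\frac12x+\frac14K$. Thus $2F$ satisfies (4.3) with $B=8\varepsilon2^{N/d}$, and Proposition 4.2 gives

$$\Delta_{p,p}(d,\varepsilon)\ge\frac\gamma{128}\log_2\log d-5.$$

For general $\varepsilon\le1/2$, apply this to $\varepsilon^3$. By (3.1), $\Delta_{p,p}(d,\varepsilon^3)\le3\Delta_{p,p}(d,\varepsilon)$, and the result follows. □

## 5. Alternative dual frames of optimal size

By Lemma 3.3, it suffices to construct reconstruction matrices without regard to duality.

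### 5.1. The case $p\ge2$

Here we combine two known tools: a Kashin-type representation, cf. [16], and Spencer's theorem.

**Theorem 5.1.** *For all $d\ge1$ and $0<\varepsilon\le1/2$, we have $\mathcal L(K_2,\varepsilon K_\infty)\le d\log_2(1/\varepsilon)+Cd$.*

*Proof.* Let $H$ have $m=25d$ independent columns $h_j$, uniform on $\{-1,1\}^d$. For a unit vector $y$, Khintchine's inequality gives $\mathbb E|\langle h_j,y\rangle|\ge1/2$. Symmetrization and contraction [13] give

$$\mathbb E\sup_{\|y\|=1}\sum_j\big(\mathbb E|\langle h_j,y\rangle|-|\langle h_j,y\rangle|\big)\le2\,\mathbb E\Big\|\sum_jh_j\Big\|\le2\sqrt{md}=10d.$$

So some $H$ satisfies $\sum_j|\langle h_j,y\rangle|\ge d\|y\|$ for all $y$. Comparing support functions, we find $K_2\subset d^{-1/2}H[-1,1]^m$. Theorem 7.3 now gives $K_2\subset\Sigma(d^{-1/2}H)+CK_\infty$, and (3.1) finishes the proof. □

### 5.2. The case $p<2$

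A coordinate of $x\in K_1$ can be as large as $d$, so binary expansion has excess rate about $\log_2d$. However, large coordinates are few. The next lemma uses linear relations among the $f_n$ to spread each large coordinate over many bounded coefficients. The relations are the parity checks of an expander, as in [21]. Serving repeated requests for one coordinate from different sets of symbols is the idea of batch codes [10].

**Lemma 5.2.** *Let $t\ge128$ and $k\ge1$ be integers with $kt^6\le d$. There is a $d\times8d$ matrix $F$ such that $\Sigma(F)$ contains every $z\in\mathbb Z^d$ with $|z|_\infty\le t$ and at most $k$ nonzero entries.*

*Proof.* **I. The graph.** Put $\nu=t+2$. Form a bipartite multigraph with a left vertex set $V$ of size $2d$ and a right vertex set $W$ of size $d$. Each left vertex has $\nu$ edges, and all right endpoints are independent and uniform.

If $u$ left vertices have fewer than $(\nu-2)u$ neighbors, then at least $2u$ of their edges, exposed in order, repeat an earlier endpoint. The probability that this happens for some set of size $u$ is at most

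$$\binom{2d}{u}\binom{\nu u}{2u}\Big(\frac{\nu u}{d}\Big)^{2u}\le\Big(\frac{e^3\nu^4u}{2d}\Big)^u.$$

This is at most $3^{-u}$ when $u\le d/(31\nu^4)$. Also $31\nu^4(\nu k+1)\le62\nu^5k\le t^6k\le d$. We may therefore fix a graph in which

$$\text{every set of }u\le\nu k+1\text{ left vertices has at least }(\nu-2)u\text{ neighbors}.\tag{5.1}$$

**II. The matrix.** Let $A$ be the $V\times W$ matrix of edge multiplicities. Its range has dimension at most $d$. Hence some $d$ coordinate vectors of $\mathbb R^V$ are linearly independent modulo this range. Identify their span with $\mathbb R^d$. There is then a linear map $F_0:\mathbb R^V\to\mathbb R^d$ that is the identity on $\mathbb R^d$ and satisfies $F_0A=0$.

Let $F$ consist of four copies of $F_0/2$, so that $\Sigma(F)=F_0\{-2,-1,0,1,2\}^V$. Since $z=F_0(z-Ay)$, it suffices to find $y\in\mathbb Z^W$ such that all entries of $z-Ay$ have absolute value at most $2$.

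**III. An assignment of edges.** Let $W_0$ be the set of neighbors of $\operatorname{supp}z$, so that $|W_0|\le\nu k$. We claim that every edge ending in $W_0$ can be assigned to one of its endpoints, with each left vertex receiving at most two edges and each right vertex at most one.

If not, Hall's theorem gives a set $T$ of these edges whose sets of endpoints $V_T,W_T$ satisfy $|T|>2|V_T|+|W_T|$. Take $T$ minimal. Removing one edge shows that

$$|T|=2|V_T|+|W_T|+1.$$

Each vertex of $V_T$ meets at least three edges of $T$, since otherwise removing its edges would give a smaller violating set. Thus $|V_T|\le|W_T|+1\le\nu k+1$. But the number of neighbors of $V_T$ is at most

$$|W_T|+\nu|V_T|-|T|=(\nu-2)|V_T|-1,$$

contrary to (5.1). This proves the claim.

**IV. The representation.** At each $i\in\operatorname{supp}z$, at least $t$ edges are assigned to their right endpoints. Mark $|z_i|$ of them, and put $y_w=\operatorname{sign}z_i$ at their right endpoints $w$. These endpoints are distinct over all marked edges. Put $y_w=0$ elsewhere.

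For any $j\in V$, the marked edges at $j$ contribute exactly $z_j$ to $(Ay)_j$. Consider an unmarked edge from $j$ to a vertex $w$ with $y_w\ne0$. It ends in $W_0$, and $w$ has already received a marked edge, so it is assigned to $j$. There are at most two such edges. Hence $|(Ay)_j-z_j|\le2$. □

**Theorem 5.3.** *For all $d\ge1$ and $0<\varepsilon\le1/2$,*

$$\mathcal L(K_1,\varepsilon K_\infty)\le d\log_2(1/\varepsilon)+Cd\log\log(d+16).$$

*Proof.* Set $h_0=2^{42}$, $t_j=\lfloor h_j^{1/6}\rfloor$ and $h_{j+1}=h_jt_j$. Then $t_j\ge128$ and $h_{j+1}\ge h_j^{8/7}$. The least $J$ with $h_J>d$ therefore satisfies $J\le C\log\log(d+16)$.

Let $x\in K_1$. Expanding each $|x_i|$ in this mixed radix system and restoring signs gives

$$x=\rho+\sum_{j<J}h_jz^{(j)},\qquad|\rho|_\infty<h_0,\quad z^{(j)}\in\mathbb Z^d,\quad|z^{(j)}|_\infty<t_j.\tag{5.2}$$

An entry $z_i^{(j)}$ vanishes unless $|x_i|\ge h_j$. So $z^{(j)}$ has at most $k_j=\lfloor d/h_j\rfloor$ nonzero entries, and $k_jt_j^6\le d$.

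Apply Lemma 5.2 for each $j<J$, multiply the $j$th matrix by $h_j$, and concatenate. This gives $\mathcal L(K_1,h_0K_\infty)\le8dJ$. Now use (3.1). □

This completes the proof of Theorem 3.2.

## 6. Examples

### 6.1. Sparse signals

A fixed linear decoder cannot first identify the support of a signal. Nevertheless, it can use sparsity to improve the exponent of the error, by exactly a logarithmic factor. Let $X_k$ be the set of vectors in $[-1,1]^d$ with at most $k$ nonzero entries.

**Theorem 6.1.** *Let $1\le k\le d$ and $0<\varepsilon\le1/2$. The least number of bits for linear reconstruction of $X_k$ with Euclidean error at most $\varepsilon\sqrt k$ is, up to absolute constant factors,*

$$d\Big(1+\frac{\log(1/\varepsilon)}{\log(2d/k)}\Big).$$

*Proof.* If $d/k<2^{42}$, the upper bound follows from binary expansion with coordinate error $2^{-21}\varepsilon$. Otherwise take $t=\lfloor(d/k)^{1/6}\rfloor$ and $J=\lceil\log(1/\varepsilon)/\log t\rceil$. Write $x=\sum_{j=1}^Jt^{-j}z^{(j)}+\rho$, where all terms are supported in $\operatorname{supp}x$, the $z^{(j)}$ are integer vectors bounded by $t$, and $|\rho|_\infty\le\varepsilon$. By Lemma 5.2, $8dJ$ bits suffice.

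Conversely, suppose a $d\times N$ matrix $F$ attains the stated error. Choose $x$ uniformly among the vectors with exactly $k$ nonzero entries, all $\pm1$. Its mean squared distance to the range of $F$ is at least $k(d-N)/d$, so $N\ge3d/4$.

Each point of $K_\infty$ is a sum of $m=\lceil d/k\rceil$ points of $X_k$. A sum of $m$ sign vectors takes at most $(m+1)^N$ values. Hence $(m+1)^N$ translates of $m\varepsilon K_2$ cover $K_\infty$, and $2^d\le(m+1)^N(5m\varepsilon)^d$. It follows that

$$(N+2d)\log(m+1)\ge d\log(1/\varepsilon).$$

Together with $N\ge3d/4$, this proves the lower bound. □

### 6.2. Sobolev classes

Fix positive integers $s,m$ and $1\le p\le\infty$. In this subsection the constants in $\lesssim$ and $\asymp$ may depend on these parameters. Define

$$b_N=\inf_{f_1,\dots,f_N\in L^p(\mathbb T^m)}\ \sup_{\|f\|_{W_p^s}\le1}\ \min_{q\in\{-1,1\}^N}\Big\|f-\sum_{n=1}^Nq_nf_n\Big\|_{L^p}.$$

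If the decoder may be nonlinear, or if the $q_n$ may be real, the optimal error has the classical order $N^{-s/m}$, cf. [2]. For $p<2$, imposing both restrictions changes the order.

**Theorem 6.2.** *As $N\to\infty$,*

$$b_N\asymp\begin{cases}N^{-s/m},&2\le p\le\infty,\\ (N/\log\log N)^{-s/m},&1\le p<2.\end{cases}$$

*Proof.* Take a periodized orthonormal basis of sufficiently smooth compactly supported wavelets. Let $Y_j$ be the span of level $j\geq 0$, with the constants included in $Y_0$, and let $Q_j$ be the orthogonal projection onto $Y_j$. We use the following standard facts [17], all uniform in $j$.

- The dimension of $Y_j$ is $d_j\asymp2^{jm}$. In suitably normalized coordinates, the $L^p$ norm on $Y_j$ is equivalent to $|\cdot|_p$.
- The projections $Q_j$ are bounded on $L^p$.
- For $f\in W_p^s$, we have $f=\sum_jQ_jf$ and $\|Q_jf\|_{L^p}\lesssim2^{-js}\|f\|_{W_p^s}$.
- For $g\in Y_j$, we have $\|g\|_{W_p^s}\lesssim2^{js}\|g\|_{L^p}$.

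Put $\omega(d)=1$ if $p\ge2$, and $\omega(d)=\log\log(d+16)$ if $p<2$.

Given $J$, use Theorem 5.1 or 5.3 to encode each level $j\le J$ with relative accuracy $2^{-1-2s(J-j)}$, and discard the higher levels. The total error is $O(2^{-Js})$. The number of bits is at most a constant times

$$\sum_{j\le J}d_j\big(J-j+\omega(d_j)\big)\lesssim d_J\,\omega(d_J).$$

Conversely, the Sobolev ball contains a constant multiple of $2^{-Js}K_p\subset Y_J$. Suppose $b_N$ is less than a sufficiently small constant times $2^{-Js}$. Applying $Q_J$ to nearly optimal $f_n$ and using Theorem 3.2 in dimension $d_J$, we get

$$N\ge\mathcal L(K_p,\tfrac12K_p)\gtrsim d_J\,\omega(d_J)$$

for large $J$. Choosing $d_J$ comparable to a small, respectively large, multiple of $N/\omega(N)$ proves the two bounds. □

### 6.3. General norms

Among unconditional norms, $\ell_1$ has the largest possible order of excess rate. Among all norms, the largest excess rate is $(\frac12+o(1))\log_2d$. The lower bound below uses random bodies in the manner of Gluskin [7].

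**Theorem 6.3.** *For every symmetric convex body $K\subset\mathbb R^d$ and $0<\varepsilon\le1/2$,*

$$\mathcal L(K,\varepsilon K)\le d\log_2(1/\varepsilon)+\tfrac12d\log_2d+Cd.$$

*If $K$ is invariant under sign changes of the coordinates, the last two terms can be replaced by $Cd\log\log(d+16)$. For every sufficiently large $d$, there is a symmetric convex body $K$ with*

$$\mathcal L(K,\tfrac12K)\ge\tfrac12d\log_2\frac{d}{\log d}-Cd.$$

*Proof.* By John's theorem we may assume $d^{-1/2}K_2\subset K\subset K_2$. In the unconditional case, Lozanovskii's theorem allows us to assume $K_\infty\subset K\subset K_1$ instead. See [18] for both results. Theorems 5.1 and 5.3 then give the upper bounds.

For the lower bound put $a=\sqrt{d/\log d}$, $k=\lceil a^2\rceil$, $u=d^3$ and $m=u(k+1)$. Let $v_1,\dots,v_m$ be independent and uniform on $aK_\infty$, and set

$$K=\operatorname{conv}\{\pm v_i\}+K_2.$$

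Fix $1\le N\le d\log_2a$, and suppose $K\subset\Sigma(F)+\frac12K$ for some $d\times N$ matrix $F$. By Maurey's sampling argument, each point of the convex hull is within Euclidean distance $a\sqrt{d/k}\le\sqrt d$ of an average of $k$ vectors $\pm v_j$, repetitions allowed. So for each $i$ there are such an average $w_i$ and a sign vector $q^i$ with

$$v_i-\tfrac12w_i\in Fq^i+K_2.$$

In particular, $|Fq^i|_\infty\le d$.

We next discretize $F$. Among the $q^i$, choose a basis of their span with maximal volume. Every $q^i$ then has coefficients in $[-1,1]$ in this basis. Define $F'$ by rounding the images of the basis vectors toward zero to $N^{-1}\mathbb Z^d$, and by setting $F'=0$ on the orthogonal complement of the span. Then

$$v_i-\tfrac12w_i\in\Sigma(F')+2K_2\qquad(1\le i\le m).\tag{6.1}$$

The matrix $F'$ belongs to a fixed family of size at most $N2^{N^2}(2dN+1)^{dN}\le e^u$.

Choose $u$ indices successively, each distinct from the earlier indices and from those occurring in their averages. This is possible because each choice excludes at most $k+1$ indices. There are at most $(2m)^{(k+1)u}\le C^{du}$ possibilities for the chosen indices and the signed indices in their averages.

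Fix these data and $F'$. Each chosen $v_i$ is absent from the earlier conditions (6.1), and it has coefficient at least $1/2$ in its own. Given all the other vectors, its condition has probability at most

$$2^N\frac{\operatorname{vol}(4K_2)}{(2a)^d}\le2^N(10/a)^d.$$

Integrating in reverse order and taking a union bound, the probability that a suitable $F$ exists is at most $\big(eC^d2^N(10/a)^d\big)^u$. This is less than $1$ for $N=\lfloor d\log_2a-C'd\rfloor$, with a sufficiently large absolute constant $C'$. □

### 6.4. Arithmetic progressions

Discrete John theorems compare the lattice points of a convex body with generalized arithmetic progressions [23]. For progressions of rank $d$ containing these points, van Hintum and Keevash [9] obtain the sharp loss factor $d^{O(d)}$.

Our results give the loss for the $\ell_1$ ball when any rank and any real generators are allowed. Call $\prod_iM_i$ the *volume* of the progression $\{a+\sum_in_ig_i:n_i\in\mathbb Z,\ 0\le n_i<M_i\}$, where the $M_i\ge2$ are integers.

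**Corollary 6.4.** *The set $K_1\cap\mathbb Z^d$ has at most $8^d$ points. For large $d$, the least volume of a progression in $\mathbb R^d$ containing it lies between $(\log d)^{cd}$ and $(\log d)^{Cd}$.*

*Proof.* The count was proved in Lemma 2.1. For integer $x$, the remainder in (5.2) is an integer vector. This gives a progression of volume at most $2^{8dJ}(2h_0)^d$.

Conversely, by binary expansion, a progression of volume $V$ lies in some $\Sigma(F)$ with at most $1+2\log_2V$ columns. Since $K_1\subset(K_1\cap\mathbb Z^d)+K_\infty$, we get $\mathcal L(K_1,\frac12K_\infty)\le1+2\log_2V+d$. Now apply Theorem 4.3. □

## 7. Appendix: Lattices, Gaussian integrals and discrepancy

The first result is the reverse Minkowski theorem [19].

**Theorem 7.1** (Regev and Stephens-Davidowitz). *Let $\Lambda$ be a Euclidean lattice of rank at most $n$, all of whose sublattices have determinant at least $1$. Then, with $T=C\log(n+2)$,*

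$$\sum_{y\in\Lambda}e^{-\pi T^2\|y\|^2}\le\frac32.$$

*Consequently, every ball of radius $R$ contains at most $\frac32e^{\pi T^2R^2}$ points of $\Lambda$.*

The second assertion follows from the first because, by Poisson summation, translating the lattice does not increase the Gaussian sum.

**Theorem 7.2** (Brascamp–Lieb, in Ball's geometric form [1]). *Let $u_n\in\mathbb R^d$ be finitely many unit vectors, and let $c_n>0$ satisfy $\sum_nc_nu_nu_n^*\preceq I_d$. Let $\eta$ and $Z$ be standard Gaussian in $\mathbb R^d$ and $\mathbb R$, respectively. For bounded measurable $g_n\ge0$,*

$$\mathbb E\prod_ng_n(\langle\eta,u_n\rangle)^{c_n}\le\prod_n\big(\mathbb Eg_n(Z)\big)^{c_n}.$$

The usual statement has $\sum_nc_nu_nu_n^*=I_d$ and Lebesgue measure. To obtain the version above, complete the sum to $I_d$, take $g_n=1$ for the added terms, and multiply every $g_n$ by the normal density.

The last result combines Spencer's theorem [22] with the bound on linear discrepancy by hereditary discrepancy [15].

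**Theorem 7.3** (Spencer; Lovász, Spencer and Vesztergombi). *Let $H$ be a $d\times m$ matrix with entries in $[-1,1]$, where $m\ge d$. For every $a\in[-1,1]^m$, there is a $q\in\{-1,1\}^m$ with $|H(a-q)|_\infty\le C\sqrt m$.*
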